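\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Shift estimation without regularity]
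{Estimation of the shift parameter with unknown distribution of the observations and no regularity assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a shape invariant regression model in which the shape function and the density of the observation times are both unknown and merely measurable. We construct a Robbins--Monro estimator of the shift with the following property. For every bounded symmetric periodic shape and every density bounded away from zero and infinity, it satisfies the same central limit theorem as if the density were known, for almost every shift and scale. In any dimension, we estimate smooth linear functionals efficiently for almost every similar copy of an arbitrary bounded regression function. The curse of dimensionality of Robins and Ritov is therefore confined to a null set of a finite-dimensional parameter. When the scale is fixed, some regularity is needed, and we determine it exactly. A condition $\sum\omega_kf_k^2<\infty$ on the Fourier coefficients allows root-$n$ estimation of almost every shift if and only if $\liminf\omega_k/\log k>0$.
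\end{abstract}

\maketitle

\section{INTRODUCTION}

\noindent Consider the regression model given, for all $n\geq1$, by
\begin{equation}\label{model1}
Y_n=f(aX_n-\theta)+\veps_n .
\end{equation}
The observation times $(X_n)$ are independent with common density $g$, the errors are centered, the shape function $f$ is unknown, $a$ is a scale parameter and $\theta$ is a shift parameter. This is a shape invariant model in the sense of Lawton \textit{et al.} \cite{Lawton}. For estimation in such models, see H\"ardle and Marron \cite{HM90}, Dalalyan \textit{et al.} \cite{DGT} and Vimond \cite{Vimond}.

When $a=1$, $f$ is symmetric and periodic, and $g$ is known, Bercu and Fraysse \cite{BF} estimate $\theta$ at the rate $\sqrt n$ by a Robbins--Monro algorithm in which $Y_n$ receives the weight $1/g(X_n)$. They need no smoothness of $f$. Fraysse \cite{Fr} replaces $g$ by a recursive kernel estimator and finds the same asymptotic variance, but assumes that $f$ and $g$ are twice differentiable. We ask how much regularity really has to be paid for not knowing $g$.

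These algorithms rest on the estimation of Lebesgue integrals of the regression function, and for that problem the known price is high. Robins and Ritov \cite{RR} showed, in a missing data formulation, that no estimator performs uniformly well over all measurable $f$ and $g$. In dimension $d$, the lower bounds of Robins \textit{et al.} \cite{RTLV} exclude the rate $\sqrt n$ when the two H\"older exponents add up to less than $d/2$. On the positive side, Holzmann and Meister \cite{HoM}, extending the univariate work of Lewbel and Schennach \cite{LS}, reach this rate with no smoothness of $g$ when $f$ has $d/2$ derivatives. Delyon and Portier \cite{DP} allow any positive smoothness of $f$, but need more than $3d/4$ derivatives of $g$. Bradic \textit{et al.} \cite{BCNZ} replace smoothness by approximate sparsity and again find a threshold.

We prove that the obstruction is carried by a null set of values of $(a,\theta)$. Our algorithm uses no knowledge of $g$. For \emph{every} bounded $f$ and \emph{every} $g$ bounded away from zero and infinity, it behaves for almost every $(a,\theta)$ as if $g$ were known. The corresponding result for linear functionals holds in all dimensions, with the efficient variance. Moreover, the risk averaged over the parameters is $O(1/n)$ uniformly in $f$ and $g$. It has been observed that the bias can disappear when $f$ and $g$ are drawn from independent priors \cite{RBGK}. Here $f$ and $g$ are fixed, an adversary may choose them together, and only finitely many real numbers are generic. We also show that the shift alone does not suffice. For $a=1$, the exact price is the condition $\sum f_k^2\log k<\infty$ on the Fourier coefficients of $f$.

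The positive result has three ingredients. First, we estimate $1/g$ on nearly $n$ cells. We use local polynomial weights close to those of \cite{HoM}, with a data-driven number of points per cell. Second, averaging over shifts, scales and rotations acts on the bias like a gain of $d/2$ derivatives, which is exactly the critical amount. This Fourier computation is of the kind used by Beck \cite{Beck} in discrepancy theory and in the averaging lemmas of Golse \textit{et al.} \cite{GLPS}. Third, the noise of the algorithm is, up to a negligible term, a \emph{reversed} martingale difference sequence. This explains the equality of variances that is found by computation in \cite{Fr}. Parametric instances of that equality are recursive residuals \cite{BDE} and prequential tests \cite{SSD}.

Section 2 describes the estimators and states the results. All proofs are gathered in Section 3.

\section{ESTIMATION PROCEDURE AND MAIN RESULTS}

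\noindent We work in any dimension $d\geq1$, on the cube $\cX=[-1/2,1/2)^d$. Integrals in $x$ and norms are taken over $\cX$ unless otherwise stated. The parameter $\tau=(a,R,\theta)$ ranges over $\cT=(0,\infty)\times SO(d)\times\dR^d$, endowed with the product $d\tau$ of the Lebesgue and Haar measures. For $M>1$, let $\cT_M=\{\tau:1/M\leq a\leq M,\ |\theta|\leq M\}$. We observe independent and identically distributed pairs $(X_n,Y_n)$ with
\begin{equation*}
Y_n=f_\tau(X_n)+\veps_n,\qquad f_\tau(x)=f(aRx-\theta).
\end{equation*}
For $d=1$, this is \eqref{model1}. Our hypotheses are the following.
\begin{itemize}
\item[$(\cH_1)$] $X_n$ has a measurable density $g$ on $\cX$, and $c\leq g\leq1/c$ for some unknown $c>0$.
\item[$(\cH_2)$] $f$ is a bounded Borel function on $\dR^d$. Moreover $\dE[\veps_n|X_n]=0$, and the conditional variance $\sigma^2(x)=\dE[\veps_n^2|X_n=x]$, which may depend on $\tau$, is bounded by a constant $\bar\sigma^2$.
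\end{itemize}

\subsection*{The weights}
Let $\cD_j$ be the partition of $\cX$ into $2^{jd}$ dyadic cubes. To choose the resolution, we set aside a sparse subsequence $(X_i',Y_i')$ of the data, called the auxiliary sample, and keep the notation $(X_n,Y_n)$ for the other observations. At step $n$, with $2^m\leq n<2^{m+1}$, we use the first $n'=1+\lceil2^{9m/10}\rceil$ auxiliary observations. As $n'=o(n)$, counting them would not change the results below.

Let $U_j$ be $2^{jd}$ times the proportion of pairs of these $n'$ points that lie in a common cube of $\cD_j$. Put $K=\lfloor m/(2d)\rfloor$, $L=\lceil3m/(2d)\rceil$ and
\[
\wh\epsilon_m=|U_L-U_K|^{1/2},\qquad \rho_m=\min\Bigl(1,\ \wh\epsilon_m+\frac1{m+1}\Bigr).
\]
The resolution $J\geq0$ at step $n$ is the largest integer such that $2^{Jd}\leq2^m\rho_m$.

For a dyadic cube $Q$, let $p_Q$ be a column vector forming a basis of the polynomials of degree at most $d-1$. We take it orthonormal for the uniform probability on $Q$, with first entry $1$, and we extend it by zero outside $Q$. Put
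\[
M_Q=\sum_{i=1}^np_Q(X_i)p_Q(X_i)^T,
\]
and say that $Q$ is \emph{filled} if all eigenvalues of $M_Q$ are at least $1$. For $Q\in\cD_0\cup\dots\cup\cD_J$, let $Q^\circ$ be the set of points $x$ for which $Q$ is the smallest filled cube of this family containing $x$. It is empty if $Q$ is not filled, and the corresponding terms below are zero. We define
\begin{equation}\label{weights}
w_n^Q(x)=n\Bigl(\int_{Q^\circ}p_Q\Bigr)^TM_Q^{-1}p_Q(x),\qquad w_n=\sum_Qw_n^Q,\qquad W_n=w_n(X_n).
\end{equation}
The weight $W_n$ is our substitute for $1/g(X_n)$. It is fixed when $X_n$ is observed and is never revised. For $d=1$, the function $w_n$ is the reciprocal of a histogram in which each empty cell is handed over to its smallest nonempty ancestor.

Let $\dE_0$ and $\Var_0$ be the expectation and the variance given the auxiliary sample, and let $\cF_n$ be generated by this sample and $(X_i,Y_i)_{i\leq n}$. For $F\in L^2(\cX)$, put
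\[
I_n(F)=\frac1n\sum_{i=1}^nw_n(X_i)F(X_i),\qquad b_n(F)=\dE_0[I_n(F)]-\int F .
\]
We write $H^d$ for the Sobolev space of order $d$ on $\cX$.

\begin{lem}\label{lemW}
Assume $(\cH_1)$. There are a constant $C=C(c,d)$ and functions $\Lambda_n$ of the auxiliary times, with $1\leq\Lambda_n\leq C\log(2n)$ and $\dE[\Lambda_n^2]\leq C$, such that almost surely, for all $F\in L^2(\cX)$,
\begin{enumerate}
\item[(i)] $\dE_0[W_n^4]\leq C$ and $\dE_0[(W_n-1/g(X_n))^2]\to0$;
\item[(ii)] $\Var_0\bigl(\dE[W_nF(X_n)|\cF_{n-1}]\bigr)\leq C\|F\|_\infty^2\log(2n)/n$;
\item[(iii)] $n\Var_0(I_n(F))\leq C\|F\|_2^2$ and $n\Var_0(I_n(F))\to0$;
\item[(iv)] $|b_n(F)|\leq C\min\bigl(\|F\|_2,\ \Lambda_nn^{-1}\|F\|_{H^d}\bigr)$.
\end{enumerate}
\end{lem}
\begin{proof}See Section \ref{pW}.\end{proof}

\noindent For a given measurable $F$, (iv) implies $b_n(F)\to0$ but gives no rate. The next lemma supplies the missing rate for almost every parameter.

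\begin{lem}\label{lemA}
Assume $(\cH_1)$ and $(\cH_2)$. There is a set $\cS\subset\cT$ of measure zero, depending only on $f$ and $g$, such that for all $\tau\notin\cS$ and all $\psi\in C^\infty(\dR^d)$,
\begin{equation}\label{sqsum}
\sum_{n=1}^\infty b_n(\psi f_\tau)^2<\infty\qquad\text{a.s.}
\end{equation}
Moreover, $\int_{\cT_M}\dE\bigl[\sum_nb_n(\psi f_\tau)^2\bigr]d\tau\leq C\|f\|_\infty^2$ with $C=C(c,d,M,\psi)$.
\end{lem}
\begin{proof}See Section \ref{pA}.\end{proof}

\subsection*{Linear functionals}
For $\psi\in C^\infty(\dR^d)$, we estimate $z=\int\psi f_\tau$ by
\[
Z_n=\frac1n\sum_{i=1}^nW_i\psi(X_i)Y_i
\qquad\text{and}\qquad
Z_n^*=Z_n-\frac1n\sum_{i=1}^n\bigl(h_i(X_i)-\mu_i(h_i)\bigr).
\]
Here $\mu_n$ is the empirical measure of $X_1,\dots,X_n$, and $h_n$ is the following crude estimator of $\psi f_\tau/g$. Take the finest partition $\cD_j$ with at most $m+1$ cubes. On a cube $Q$ of this partition containing $N_Q'$ of the $n'$ auxiliary points, set $h_n=\psi\,n'|Q|(N_Q')^{-2}\sum_{X_i'\in Q}Y_i'$, with $h_n=0$ if $N_Q'=0$. Neither $Z_n$ nor $Z_n^*$ uses $\tau$.

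\begin{thm}\label{thmL}
Assume $(\cH_1)$ and $(\cH_2)$, and let $\psi\in C^\infty(\dR^d)$. For every $\tau$, $Z_n$ converges almost surely to $z$. For every $\tau$ outside the null set $\cS$,
\begin{align}
\sqrt n(Z_n-z)&\liml\cN(0,v),\qquad v=\Var\Bigl(\frac{\psi(X_1)Y_1}{g(X_1)}\Bigr),\label{cltZ}\\
\sqrt n(Z_n^*-z)&=\frac1{\sqrt n}\sum_{i=1}^n\frac{\psi(X_i)\veps_i}{g(X_i)}+o_\dP(1)\liml\cN\Bigl(0,\int\frac{\psi^2\sigma^2}g\Bigr).\label{cltZs}
\end{align}
Finally, there is a constant $C=C(c,d,M,\psi)$ such that, for all $n$, $f$ and $g$,
\begin{equation}\label{unif}
\int_{\cT_M}\dE\bigl[(Z_n-z)^2\bigr]\,d\tau\leq\frac{C(\|f\|_\infty^2+\bar\sigma^2)}n .
\end{equation}
\end{thm}
\begin{proof}See Section \ref{pL}.\end{proof}

\begin{rem}
The variance in \eqref{cltZs} is the information bound for Gaussian errors, even when $g$ is known. In the example of Robins and Ritov \cite{RR}, the covariate is uniform on a cube, and the response is seen with a measurable probability $\pi(x)\geq c$. If $\pi$ is unknown, the complete cases follow our model with $g=\pi/\int\pi$. Taking $\psi=1$, we estimate the mean response efficiently for every $\pi$ and almost every similar copy of every bounded regression function.
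\end{rem}

\subsection*{The shift parameter}
We come back to \eqref{model1}, with $d=1$, and write $f_k=\int_0^1\cos(2\pi ky)f(y)\,dy$.
\begin{itemize}
\item[$(\cH_3)$] $f$ is even with period $1$, $f_1\neq0$, $|\theta|<1/4$ and $a>1$. The value of $a$ and the sign of $f_1$ are known.
\end{itemize}
As the observation window contains more than one period, we fix a smooth function $\chi$ supported in $(-a/2,a/2)$ such that $\sum_{j\in\dZ}\chi(y+j)=1$. A mollified indicator function of $[-1/2,1/2]$ will do. With $\psi_t(x)=a\chi(ax)\sin(2\pi(ax-t))$, we have
\[
\phi(t):=\int\psi_t(x)f(ax-\theta)\,dx=f_1\sin(2\pi(\theta-t)).
\]
Let $\Pi$ be the projection onto $[-1/4,1/4]$. Starting from any $\wh\theta_0$ in this interval, we set
\begin{equation}\label{RM}
\wh\theta_n=\Pi\Bigl(\wh\theta_{n-1}+\frac{\operatorname{sign}(f_1)}n\,\wh T_n\Bigr),\qquad
\wh T_n=W_n\,\psi_{\wh\theta_{n-1}}(X_n)\,Y_n .
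\end{equation}

\begin{thm}\label{thmRM}
Assume $(\cH_1)$, $(\cH_2)$ and $(\cH_3)$. Then, almost surely, $\wh\theta_n\to\theta$ and the projection acts only finitely many times. If $4\pi|f_1|>1$, then for every $(a,\theta)$ outside the null set $\cS$,
\[
\sqrt n(\wh\theta_n-\theta)\liml\cN\Bigl(0,\frac{\varphi(\theta)}{4\pi|f_1|-1}\Bigr),
\]
where
\[
\varphi(\theta)=\int\frac{\psi_\theta^2(x)}{g(x)}\bigl(f^2(ax-\theta)+\sigma^2(x)\bigr)\,dx .
\]
\end{thm}
\begin{proof}See Section \ref{pRM}.\end{proof}

\begin{rem}
This is the variance of \eqref{RM} when $W_n$ is replaced by $1/g(X_n)$. Up to the taper $\chi$, it is the variance found in \cite{BF} and \cite{Fr}. We do not claim that it is the information bound for $\theta$.
\end{rem}

\begin{rem}
For a pulse-shaped signal, the scale need not be known. Suppose that $f$ is even, $\int_{\dR^d}f\neq0$ and $f_\tau$ vanishes outside $\cX$. The center of symmetry of $f_\tau$ is then $\int xf_\tau/\int f_\tau$. Theorem \ref{thmL} and the delta method give a root-$n$ asymptotically normal estimator of it for every $\tau\notin\cS$, in any dimension.
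\end{rem}

\subsection*{The case of a fixed scale}
We finally take $d=1$ and $a=1$, which is the model of \cite{BF} and \cite{Fr}. For a positive nondecreasing sequence $(\omega_k)$, let $\mathcal A_\omega$ be the set of bounded even Borel functions with period $1$ such that $f_1>0$ and $\sum_{k\geq1}\omega_kf_k^2<\infty$.

\begin{thm}\label{thmP}
Let $a=1$ and $0<c\leq1/2$, and let the errors be standard Gaussian and independent of $(X_n)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] There are estimators $(\widetilde\theta_n)$ such that, for every $f\in\mathcal A_\omega$ and every density $g$ with $c\leq g\leq1/c$, the sequence $\sqrt n(\widetilde\theta_n-\theta)$ is tight for almost every $\theta\in(-1/4,1/4)$.
\item[(b)] $\liminf_{k\to\infty}\omega_k/\log k>0$.
\end{enumerate}
If \textup{(b)} fails, then for any sequence of estimators there are a continuous $f\in\mathcal A_\omega$ and a continuous density $g$, with $1/2\leq g\leq2$, for which tightness fails for almost every $\theta$.
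\end{thm}
\begin{proof}See Section \ref{pP}.\end{proof}

\begin{rem}
In particular, the exceptional set in Theorem \ref{thmL} cannot be removed, whatever the estimator. The critical condition $\sum f_k^2\log k<\infty$ is that of Kolmogorov, Seliverstov and Plessner for the almost everywhere convergence of Fourier series \cite[Chapter XIII]{Zyg}. The estimator that proves (a) uses $c$ and is of theoretical interest only.
\end{rem}

\section{PROOFS}

\noindent The letter $C$ stands for positive constants that may change from line to line.

\subsection{Proof of Lemma \ref{lemW}}\label{pW}
In this proof the constants depend only on $c$ and $d$. Let $g_j$ be obtained by averaging $g$ over the cubes of $\cD_j$. Put
\[
\nu=n2^{-Jd},\qquad\nu_Q=n|Q|,\qquad\|F\|_Q^2=\frac1{|Q|}\int_QF^2 .
\]
Note that $|p_Q|\leq C$, and that $\sum_{Q\in\cD_j}|Q|\,\|F\|_Q\leq\|F\|_2$.

\smallskip
\noindent\textit{Step 1: the resolution.}
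The $U$-statistic $U_j$ has mean $\|g_j\|_2^2$ and variance at most $C(1/n'+2^{jd}/n'^2)$. Let $\epsilon_m=\|g_L-g_K\|_2$, which tends to zero because $g_j\to g$ in $L^2$. Since $\epsilon_m^2=\|g_L\|_2^2-\|g_K\|_2^2$,
\begin{equation}\label{eps}
\dE[(\wh\epsilon_m-\epsilon_m)^2]\leq\dE|U_L-U_K-\epsilon_m^2|\leq C2^{-3m/20}.
\end{equation}
Hence $\rho_m\to0$ a.s. The definition of $J$ gives $1/\rho_m\leq\nu\leq2^{d+1}/\rho_m$. Therefore $1\leq\nu\leq C\log(2n)$, and $\nu\to\infty$ a.s. We set
\[
\Lambda_n=1+\nu\bigl(\|g_L-g_J\|_2+2^{J-L}\bigr)\leq C\log(2n).
\]
For $m\geq6$ we have $K\leq J\leq L$, so that $\|g_L-g_J\|_2\leq\epsilon_m$. Also $2^{J-L}\leq2^{-m/(2d)}$. It follows that $\Lambda_n\leq C(1+(m+1)|\wh\epsilon_m-\epsilon_m|)$ for all $m$, and \eqref{eps} gives $\dE[\Lambda_n^2]\leq C$.

In the rest of this proof we condition on the auxiliary sample and drop the index $0$. Sums over the levels $J-l$ will be handled by the fact that, for fixed $r$ and $C$,
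\begin{equation}\label{levels}
\sum_{l\geq0}(\nu2^{ld})^r\exp(-\nu2^{ld}/C)\ \text{ is bounded for }\nu\geq1\text{ and tends to $0$ as }\nu\to\infty.
\end{equation}

\smallskip
\noindent\textit{Step 2: two probabilistic bounds.}
The matrix $\wh\Sigma_Q=M_Q/\nu_Q$ has mean $\Sigma_Q=|Q|^{-1}\int_Qp_Qp_Q^Tg$, whose eigenvalues are at least $c$. Moreover $\dE\|\wh\Sigma_Q-\Sigma_Q\|^2\leq C/\nu_Q$.

For $Q\in\cD_J$, let $\cB_Q$ be the event that $M_Q$ has an eigenvalue below $\max(1,c\nu/2)$. Outside this event, $Q^\circ=Q$. For a larger cube $Q$, let $\cB_Q$ be the event that one of its $2^d$ children is not filled. Outside this event, $Q^\circ$ is empty. In both cases, for every $i\leq n$,
\begin{equation}\label{bad}
\dP(\cB_Q|X_i)\leq Ce^{-\nu_Q/C}.
\end{equation}
Indeed, this is trivial when $\nu_Q$ is bounded. Otherwise, deleting $X_i$ can only decrease the matrices involved, and Bernstein's inequality applies to each entry of the matrices built from the other $n-1$ points.

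Next, suppose that for each $Q\in\cD_j$ the square integrable variable $H_Q$ depends only on the sample points falling in $Q$. We claim that
\begin{equation}\label{varsum}
\Var\Bigl(\sum_{Q\in\cD_j}H_Q\Bigr)\leq C\sum_{Q\in\cD_j}\Var(H_Q).
\end{equation}
Let $Q\neq Q'$, and let $u,u'$ be functions of $X_1$ that are constant outside $Q$ and $Q'$ respectively. Subtracting these constants gives $uu'=0$ and $(\dE u)^2\leq\Var(u)P/(1-P)$, where $P=\dP(X_1\in Q)$, and likewise for $u'$. As $P\leq|Q|/c$ and $1-P\geq c/2$, the correlation of $u$ and $u'$ is at most $C2^{-jd}$ in absolute value. By Witsenhausen's theorem \cite{Wit}, for i.i.d.\ pairs $(A_i,A_i')$, the maximal correlation between $(A_i)_{i\leq n}$ and $(A_i')_{i\leq n}$ equals that between $A_1$ and $A_1'$. The same bound thus holds for the correlation of $H_Q$ and $H_{Q'}$, and \eqref{varsum} follows from the Cauchy--Schwarz inequality.

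\smallskip
\noindent\textit{Step 3: proof of \textup{(i)} and \textup{(ii)}.}
We always have $|w_n^Q|\leq C\nu_Q\ind_Q$. Let $\mathbf e$ be the first coordinate vector. Outside $\cB_Q$, the function $w_n^Q$ vanishes if $Q\notin\cD_J$. If $Q\in\cD_J$, it equals $\mathbf e^T\wh\Sigma_Q^{-1}p_Q$, which is bounded by $C$. Let $Q$ now be the cube of $\cD_J$ containing $X_n$. By \eqref{bad} and \eqref{levels},
\[
W_n-\mathbf e^T\wh\Sigma_Q^{-1}p_Q(X_n)\ind_{\cB_Q^c}
\]
has $L^4$ norm at most $C$ and tends to zero in $L^4$. The point $X_n$ contributes $O(1/\nu)$ to $\wh\Sigma_Q$, so $\wh\Sigma_Q-\Sigma_Q\to0$ in probability. In addition,
\[
\dE\|\Sigma_Q-g(X_n)\,\mathrm{Id}\|\leq C\|g-g_J\|_1\to0 .
\]
As $\mathbf e^Tp_Q(X_n)=1$, we obtain $W_n-1/g(X_n)\to0$ in probability. Together with the bound in $L^4$, this proves (i).

For (ii), the variable $H_Q=\dE[w_n^Q(X_n)F(X_n)|\cF_{n-1}]$ depends only on those of $X_1,\dots,X_{n-1}$ that fall in $Q$. The Cauchy--Schwarz inequality and \eqref{bad} give $\dE[H_Q^2]\leq C|Q|^2\|F\|_\infty^2$, with an extra factor $e^{-\nu_Q/C}$ if $Q\notin\cD_J$. We apply \eqref{varsum} at each level and add the standard deviations by \eqref{levels}. This yields the bound $C\|F\|_\infty^2\nu/n$.

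\smallskip
\noindent\textit{Step 4: the error on one cube.}
For a filled cube $Q$, let $p_Q^T\wh\alpha$ be the least squares fit of $F$ at the points of $Q$, that is, $\wh\alpha=M_Q^{-1}\sum_ip_Q(X_i)F(X_i)$. By \eqref{weights},
\begin{equation}\label{decomp}
I_n(F)-\int F=\sum_Q\Delta_Q-\int_{\cX\setminus\bigcup Q^\circ}F,\qquad
\Delta_Q=\int_{Q^\circ}(p_Q^T\wh\alpha-F).
\end{equation}
The integral over $\cX\setminus\bigcup Q^\circ$ vanishes when $\cX$ is filled. Its second moment is thus at most $Ce^{-n/C}\|F\|_2^2$, which is negligible in all that follows.

The variable $\Delta_Q$ depends only on the points in $Q$. For a filled cube, $|\wh\alpha|^2\leq\wh\alpha^TM_Q\wh\alpha\leq\sum_{X_i\in Q}F(X_i)^2$ and $|\Delta_Q|\leq|Q|(|\wh\alpha|+\|F\|_Q)$. Hence \eqref{bad} gives
\begin{equation}\label{irr}
\dE[\Delta_Q^2\ind_{\cB_Q}]\leq C|Q|^2e^{-\nu_Q/C}\|F\|_Q^2 .
\end{equation}
If $Q\notin\cD_J$, the left-hand side is $\dE[\Delta_Q^2]$.

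Now let $Q\in\cD_J$, and put
\[
\alpha=\Sigma_Q^{-1}\frac1{|Q|}\int_Qp_QFg,\qquad B_Q=\int_Q(p_Q^T\alpha-F),\qquad
S=\frac1\nu\sum_{i=1}^np_Q(X_i)(F-p_Q^T\alpha)(X_i).
\]
Then $|B_Q|\leq C|Q|\,\|F\|_Q$, $\dE[S]=0$ and $\dE|S|^2\leq C\|F\|_Q^2/\nu$. Outside $\cB_Q$ we have $\Delta_Q-B_Q=|Q|\mathbf e^T\wh\Sigma_Q^{-1}S$. Furthermore,
\[
\dE[\wh\Sigma_Q^{-1}S\ind_{\cB_Q^c}]=\dE\bigl[(\wh\Sigma_Q^{-1}\ind_{\cB_Q^c}-\Sigma_Q^{-1})S\bigr],\qquad
\dE\|\wh\Sigma_Q^{-1}\ind_{\cB_Q^c}-\Sigma_Q^{-1}\|^2\leq C/\nu .
\]
With \eqref{bad}, \eqref{irr} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{reg}
\dE[(\Delta_Q-B_Q)^2]\leq\frac C\nu|Q|^2\|F\|_Q^2,\qquad
|\dE[\Delta_Q]-B_Q|\leq\frac C\nu|Q|\,\|F\|_Q .
\end{equation}

\smallskip
\noindent\textit{Step 5: proof of \textup{(iii)} and \textup{(iv)}.}
Insert \eqref{irr} and \eqref{reg} in \eqref{decomp}, and use \eqref{varsum}, \eqref{levels} and $|Q|=\nu_Q/n$. This gives $n\Var(I_n(F))\leq C\|F\|_2^2$ and $|b_n(F)|\leq C\|F\|_2$.

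Assume now that $F\in H^d$. Let $F_Q$ be $F$ minus its orthogonal projection, in $L^2(Q,dx)$, on the polynomials of degree at most $d-1$. Neither $\Delta_Q$ nor $B_Q$ changes when $F$ is replaced by $F_Q$. For $Q\in\cD_j$, the Bramble--Hilbert lemma \cite[Chapter 4]{BS} gives
\begin{equation}\label{BH}
\|F_Q\|_Q+2^{-j}\|\nabla F_Q\|_Q\leq C|Q|\,\|\nabla^dF\|_Q .
\end{equation}
The same summation as above now yields $n\Var(I_n(F))\leq C(\nu/n)^2\|F\|_{H^d}^2\to0$. Since $H^d$ is dense in $L^2$, (iii) follows. The summation also yields
\[
\Bigl|b_n(F)-\sum_{Q\in\cD_J}B_Q\Bigr|\leq\frac Cn\|F\|_{H^d}.
\]
For $Q\in\cD_J$, we have $\int_Qp_QF_Q=0$, and $g_J$ is constant on $Q$. Therefore
\[
B_Q=\mathbf e^T\Sigma_Q^{-1}\Bigl(\int_Qp_QF_Q\,(g_L-g_J)+\int_Qp_QF_Q\,(g-g_L)\Bigr).
\]
By \eqref{BH}, the first integral has norm at most $C|Q|^2\|\nabla^dF\|_Q\|g_L-g_J\|_Q$. The function $g-g_L$ is bounded and has mean zero on each cube of $\cD_L$. By Poincar\'e's inequality on these cubes, the second integral has norm at most
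\[
C2^{-L}|Q|\,\|\nabla(p_QF_Q)\|_Q\leq C2^{J-L}|Q|^2\|\nabla^dF\|_Q .
\]
Summing over $Q\in\cD_J$ gives $\sum|B_Q|\leq C\Lambda_nn^{-1}\|F\|_{H^d}$, which proves (iv). \qed

\subsection{Proof of Lemma \ref{lemA}}\label{pA}
Put $e_\xi(x)=\exp(2\pi\mathrm i\,\xi\cdot x)$ and $\langle\xi\rangle=1+|\xi|$. By Lemma \ref{lemW}(iv), $b_n(F)=\int r_nF$ for some function $r_n$ with $\|r_n\|_2\leq C$. Extend $r_n$ by zero to $\dR^d$, and let $\wh r_n(\xi)=\int r_ne_\xi$. Then $|\wh r_n(\xi)|\leq C\Lambda_n\langle\xi\rangle^d/n$.

Let $F$ be the part of $r_n$ with frequencies $|\xi|\leq T$. It satisfies $b_n(F)=\|F\|_{L^2(\dR^d)}^2$ and $\|F\|_{H^d}\leq C(1+T)^d\|F\|_{L^2(\dR^d)}$. Lemma \ref{lemW}(iv) therefore gives
\begin{equation}\label{band}
\int_{|\xi|\leq T}|\wh r_n(\xi)|^2\,d\xi\leq C\Lambda_n^2\min\Bigl(1,\frac{(1+T)^{2d}}{n^2}\Bigr).
\end{equation}

Fix $M$. For $\tau\in\cT_M$ and $x\in\cX$, the point $aRx-\theta$ stays in a cube of side $P=P(M,d)$. We may thus replace $f$ by a $P\dZ^d$-periodic function that agrees with it on this cube. Its Fourier coefficients $\wh f(\kappa)$, $\kappa\in P^{-1}\dZ^d$, satisfy $\sum|\wh f(\kappa)|^2\leq\|f\|_\infty^2$. For $\eta\in\dR^d$, Parseval's identity in the variable $\theta$ gives
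\[
\int_{|\theta|\leq M}|b_n(e_\eta f_\tau)|^2\,d\theta\leq C\sum_\kappa|\wh f(\kappa)|^2\,|\wh r_n(\eta+aR^T\kappa)|^2 .
\]
Let $\kappa\neq0$. The image of the measure $da\,dR$ on $[1/M,M]\times SO(d)$ under $(a,R)\mapsto aR^T\kappa$ is carried by the ball of radius $M|\kappa|$. By polar coordinates, it has a density bounded by $C|\kappa|^{-d}\leq C\langle\kappa\rangle^{-d}$. Using \eqref{band} for $\kappa\neq0$ and the pointwise bound on $\wh r_n$ for $\kappa=0$, we get
\[
\int_{\cT_M}|b_n(e_\eta f_\tau)|^2\,d\tau\leq C\Lambda_n^2\langle\eta\rangle^{2d}\sum_\kappa|\wh f(\kappa)|^2\min\Bigl(\frac1{\langle\kappa\rangle^d},\frac{\langle\kappa\rangle^d}{n^2}\Bigr).
\]
Now $\sum_{n\geq1}\min(1/t,t/n^2)\leq3$ for all $t\geq1$. This is why no decay of $\wh f$ is needed. As $\dE[\Lambda_n^2]\leq C$, the quantity
\[
N(\tau)=\sum_{\eta\in\frac12\dZ^d}\langle\eta\rangle^{-3d-1}\sum_{n\geq1}|b_n(e_\eta f_\tau)|^2
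\]
satisfies $\int_{\cT_M}\dE[N(\tau)]\,d\tau\leq C\|f\|_\infty^2$. Since $M$ is arbitrary, $\cS=\{\tau:\dE[N(\tau)]=\infty\}$ has measure zero.

Finally, any $\psi\in C^\infty(\dR^d)$ agrees on $\cX$ with a smooth $2\dZ^d$-periodic function $\sum_\eta\wh\psi(\eta)e_\eta$, whose coefficients decrease rapidly. By the Cauchy--Schwarz inequality,
\[
\sum_{n\geq1}b_n(\psi f_\tau)^2\leq N(\tau)\sum_\eta\langle\eta\rangle^{3d+1}|\wh\psi(\eta)|^2,
\]
and both assertions follow. \qed

\subsection{Proof of Theorem \ref{thmL}}\label{pL}
We condition on the auxiliary sample. This is enough, since the limits do not depend on it. Put $F=\psi f_\tau$, $h=F/g$, $b_n=b_n(F)$ and
\[
\zeta_n=W_n\psi(X_n)Y_n-z,\qquad\beta_n=\dE[\zeta_n|\cF_{n-1}].
\]
The function $w_n$ is symmetric in $X_1,\dots,X_n$, so $\dE[\beta_n]=b_n$. By Lemma \ref{lemW},
\begin{equation}\label{forward}
\dE[\zeta_n^2]\leq C,\qquad\dE[(\beta_n-b_n)^2]\leq\frac{C\log(2n)}n,\qquad b_n\to0 .
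\end{equation}
The series $\sum(\zeta_n-\beta_n)/n$ is a martingale bounded in $L^2$, and $\sum|\beta_n-b_n|/n$ has finite mean. Kronecker's lemma then gives $Z_n\to z$ a.s.

We now reverse time. Let $\cG_n=\sigma(\mu_n,X_{n+1},X_{n+2},\dots)$, which decreases with $n$. If $A_n$ is a square integrable function of $(X_n,\mu_n)$, then $A_n-\dE[A_n|\cG_n]$ is $\cG_{n-1}$-measurable and centered given $\cG_n$. Such differences are therefore orthogonal for distinct values of $n$. By exchangeability,
\[
\dE[W_nF(X_n)|\cG_n]=I_n(F),\qquad\dE[h(X_n)|\cG_n]=\mu_n(h).
\]
Moreover, the $\veps_n$ are independent and centered given all the times. Consequently, in the decomposition
\begin{equation}\label{backward}
\zeta_n=\zeta_n'+\bigl(I_n(F)-\dE[I_n(F)]\bigr)+b_n,\qquad\zeta_n'=W_n\psi(X_n)Y_n-I_n(F),
\end{equation}
the sequence $(\zeta_n')$ is orthogonal. By Lemma \ref{lemW}(i) and (iii), the first two terms have second moments at most $C(\|f\|_\infty^2+\bar\sigma^2)$ and $C\|f\|_\infty^2/n$ respectively. Hence
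\[
n\dE[(Z_n-z)^2]\leq C(\|f\|_\infty^2+\bar\sigma^2)+3\sum_{i\geq1}b_i^2 .
\]
Integrating over the auxiliary sample and over $\cT_M$, we deduce \eqref{unif} from Lemma \ref{lemA}.

Let now $\tau\notin\cS$. We prove a weighted form of \eqref{cltZ}, which will also serve for Theorem \ref{thmRM}. Let $q>1/2$, and let $(u_{n,i})_{i\leq n}$ be real numbers with
\begin{equation}\label{array}
|u_{n,i}|\leq Cn^{1/2-q}i^{q-1},\qquad\sum_{i=1}^nu_{n,i}^2\to s^2 .
\end{equation}
We claim that
\begin{equation}\label{wclt}
\sum_{i=1}^nu_{n,i}\zeta_i\ \text{ is bounded in $L^2$ and converges in law to }\cN(0,s^2v).
\end{equation}
By \eqref{array}, $\max_i|u_{n,i}|$ tends to zero at a polynomial rate and $\sum_i|u_{n,i}|i^{-1/2}$ is bounded. It follows that
\begin{equation}\label{small}
\sum_{i=1}^n|u_{n,i}|x_i\to0\qquad\text{if }\ \sum x_i^2<\infty\ \text{ or }\ x_i=o(i^{-1/2}).
\end{equation}
By \eqref{sqsum} and Lemma \ref{lemW}(iii), the last two terms of \eqref{backward} thus contribute $o(1)$ in $L^2$. Next, put
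\[
\zeta_n^*=\frac{\psi(X_n)\veps_n}{g(X_n)}+h(X_n)-\mu_n(h).
\]
The differences $\zeta_n'-\zeta_n^*$ are orthogonal, and they tend to zero in $L^2$ by Lemma \ref{lemW}(i). We may therefore replace $\zeta_i$ by $\zeta_i^*$ in \eqref{wclt}. The $\zeta_i^*$ are orthogonal too, with variance $v-\Var(h(X_1))/i$. Hence the variance of $\sum u_{n,i}\zeta_i^*$ tends to $s^2v$. Finally,
\[
\sum_{i=1}^nu_{n,i}\zeta_i^*=\sum_{i=1}^n\Bigl(u_{n,i}\frac{\psi(X_i)\veps_i}{g(X_i)}+u_{n,i}'\bigl(h(X_i)-z\bigr)\Bigr),\qquad u_{n,i}'=u_{n,i}-\sum_{j=i}^n\frac{u_{n,j}}j,
\]
is a sum of independent centered variables. We have $\max_i|u_{n,i}'|\to0$, and $\sum_iu_{n,i}'^2$ is bounded by Hardy's inequality. Lindeberg's condition is thus satisfied, and \eqref{wclt} is proved. The choice $u_{n,i}=n^{-1/2}$ gives \eqref{cltZ}.

It remains to prove \eqref{cltZs}. By Chebyshev's inequality and the Borel--Cantelli lemma along the index $m$, the difference $h_n-\psi(f_\tau g)_j/g_j^2$ tends to zero uniformly, for almost every auxiliary sample. Here the subscript $j$ denotes averaging over the partition that defines $h_n$. As $j\to\infty$, bounded martingale convergence gives $h_n\to h$ in $L^2$. The variables $(h-h_n)(X_n)-\mu_n(h-h_n)$ are then orthogonal and tend to zero in $L^2$. Together with $\sqrt n(Z_n-z)=n^{-1/2}\sum_{i\leq n}\zeta_i^*+o_\dP(1)$, this gives \eqref{cltZs}. \qed

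\subsection{Proof of Theorem \ref{thmRM}}\label{pRM}
We again condition on the auxiliary sample. Changing the sign of the responses if needed, we assume $f_1>0$. Put $D_n=\wh\theta_n-\theta$. We have
\[
\psi_t=\cos(2\pi(t-\theta))\,\psi_\theta+\sin(2\pi(t-\theta))\,\psi_{\theta+1/4}.
\]
Let $\zeta_n$, $\beta_n$ and $b_n$ now be the vectors of $\dR^2$ whose entries are the quantities of Section \ref{pL} for $\psi=\psi_\theta$ and $\psi=\psi_{\theta+1/4}$. Let $\zeta_n^{(1)}$ be the first entry of $\zeta_n$. Then
\begin{equation}\label{Tdec}
\wh T_n=\phi(\wh\theta_{n-1})+\zeta_n^{(1)}+G_{n-1}\cdot\zeta_n,
\end{equation}
where $G_n=(\cos(2\pi D_n)-1,\ \sin(2\pi D_n))$ satisfies $|G_n|\leq2\pi|D_n|$.

\smallskip
\noindent\textit{Almost sure convergence.}
Since $|\theta|<1/4$, there is $0<\lambda<1/2$ such that $(t-\theta)\phi(t)\leq-\lambda(t-\theta)^2$ for $|t|\leq1/4$. As $\Pi$ is a contraction that fixes $\theta$,
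\begin{equation}\label{Lyap}
D_n^2\leq\Bigl(1-\frac{2\lambda}n\Bigr)D_{n-1}^2+\frac2nD_{n-1}\bigl(\zeta_n^{(1)}+G_{n-1}\cdot\zeta_n\bigr)+\frac{\wh T_n^2}{n^2}.
\end{equation}
Write $\zeta_n=(\zeta_n-\beta_n)+(\beta_n-b_n)+b_n$. By \eqref{forward}, the sum of the last two terms of \eqref{Lyap} is at most $C|b_n|/n+x_n$, where the series $\sum x_n$ converges a.s. We iterate the inequality, and apply Toeplitz's lemma to $(b_n)$ and Kronecker's lemma to $(x_n)$. This gives $D_n\to0$ a.s. Since also $\wh T_n/n\to0$ a.s., the projection is eventually inactive.

\smallskip
\noindent\textit{Asymptotic normality.}
Let $(a,\theta)\notin\cS$ and $q=2\pi f_1>1/2$. Take expectations in \eqref{Lyap}, and bound $C|D_{n-1}||\beta_n|$ by $\lambda D_{n-1}^2+C'|\beta_n|^2$. With \eqref{forward}, we get
\[
\dE[D_n^2]\leq\Bigl(1-\frac\lambda n\Bigr)\dE[D_{n-1}^2]+\frac Cn\Bigl(|b_n|^2+\frac{\log(2n)}n\Bigr).
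\]
By \eqref{sqsum}, the last term is still summable after multiplication by $n^\lambda$. Hence $\dE[D_n^2]=O(n^{-\lambda})$.

Let $n_0=\lceil q\rceil$ and $D_{n_0}^*=0$. For $n>n_0$, define
\[
D_n^*=\Bigl(1-\frac qn\Bigr)D_{n-1}^*+\frac1n\bigl(\wh T_n-\phi(\wh\theta_{n-1})\bigr).
\]
By \eqref{Tdec},
\[
\sqrt nD_n^*=\sum_{i=n_0+1}^nu_{n,i}\bigl(\zeta_i^{(1)}+G_{i-1}\cdot(\zeta_i-\beta_i)+G_{i-1}\cdot\beta_i\bigr),\qquad
u_{n,i}=\frac{\sqrt n}i\prod_{j=i+1}^n\Bigl(1-\frac qj\Bigr).
\]
These coefficients satisfy \eqref{array} with $s^2=1/(2q-1)$. The first term in the sum is covered by \eqref{wclt}, with $v=\varphi(\theta)$ because $\phi(\theta)=0$. The second term is a martingale difference. Its second moment is at most $C\dE[D_{i-1}^2(1+W_i^2)]$, which tends to zero since $(D_i)$ is bounded and tends to zero, and $(W_i)$ is bounded in $L^4$. The third term satisfies
\[
\dE|G_{i-1}\cdot\beta_i|\leq Ci^{-\lambda/2}\Bigl(|b_i|+\sqrt{\log(2i)/i}\Bigr)\leq C|b_i|+o(i^{-1/2}),
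\]
so \eqref{small} applies. Thus $\sqrt nD_n^*$ is bounded in $L^1$ and converges in law to $\cN(0,\varphi(\theta)/(2q-1))$.

It remains to control $E_n=D_n-D_n^*$. Write $\phi(\wh\theta_{n-1})=-q_nD_{n-1}$, where $q_n\to q$ a.s. Once the projection is inactive,
\[
E_n=\Bigl(1-\frac{q_n}n\Bigr)E_{n-1}+\frac{q-q_n}nD_{n-1}^* .
\]
Fix $q'\in(1/2,q)$. For any $0<\delta<q-q'$, we eventually have $|q_n-q|\leq\delta$. Therefore
\[
\sqrt n|E_n|\leq o(1)+C\delta\,n^{1/2-q'}\sum_{i=n_0+1}^ni^{q'-1}|D_{i-1}^*|\qquad\text{a.s.},
\]
where $C$ is deterministic and does not depend on $\delta$. The last term has mean at most $C\delta$. Hence $\sqrt nE_n\to0$ in probability, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thmP}}\label{pP}
The notation introduced here is independent of the previous proofs.

\smallskip
\noindent\textit{Step 1: \textup{(b)} implies \textup{(a)}.}
We select subsamples with an exponential potential, as in balancing games \cite{Sp}. The potential is controlled by a coupling with uniform points, a device also used in \cite{HRS}.

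Consider the indices $m$ for which $q_m=\lfloor c2^{m-1}\rfloor\geq1$. Block $m$ consists of the observations with $4^m<i\leq2\cdot4^m$. A \emph{selection} is a subset $S$ of this block with exactly $q_m$ times in each interval of $\cD_m$. Its size $s_m=2^mq_m$ is of order $4^m$. For $k\geq1$, put
\[
\delta_k(S)=\frac1{s_m}\sum_{i\in S}e^{2\pi\mathrm ikX_i},\qquad t_{m,k}=\min(1,k^24^{-m}).
\]
Given the previous choices, let $S_m$ be the first selection, in a fixed order, that minimizes
\[
\Phi_m=\sum_{k\geq1}\frac1{k^2}\exp\Bigl(\sum_{l\leq m}\Bigl(\frac{s_l|\delta_k(S_l)|^2}{80}-t_{l,k}\Bigr)\Bigr).
\]
If there is no selection, take $S_m=\emptyset$. The sets $S_m$ depend only on the observation times.

For the analysis, mark each index $i$ independently with probability $c/g(X_i)$. An index is then marked with probability $c$, and given that it is marked, its time is uniform. Let $\Omega_m$ be the event that each interval of $\cD_m$ receives at least $q_m$ marked times from block $m$. By Chernoff's bound, $\dP(\Omega_m^c)\leq2^m\exp(-c2^m/8)$, which is summable.

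On $\Omega_m$, the first $q_m$ marked indices of each interval form a selection $S$. Given the marks and the intervals in which the times fall, the times of $S$ are independent and uniform on their intervals. Thus $\delta_k(S)$ is centered. The real and imaginary parts of each $e^{2\pi\mathrm ikX_i}$ vary in intervals of length at most $2\pi\sqrt{t_{m,k}}$. By Hoeffding's lemma, the real and imaginary parts of $\sqrt{s_m}\delta_k(S)$ are sub-Gaussian with variance factor $\pi^2t_{m,k}$. By the Cauchy--Schwarz inequality, the conditional mean of $\exp(s_m|\delta_k(S)|^2/80)$ is then at most
\[
(1-\pi^2t_{m,k}/20)^{-1/2}\leq e^{t_{m,k}}.
\]
Let $R_m=\Phi_m/\Phi_{m-1}$ on $\Omega_m$, and $R_m=1$ otherwise. By the minimality of $S_m$, the mean of $R_m$ given the previous blocks and their marks is at most $1$. The products of the $R_m$ form a nonnegative supermartingale, and $\Omega_m$ fails only finitely often. Hence $\sup_m\Phi_m<\infty$ a.s. Since $\sum_mt_{m,k}\leq C\log(k+1)$, there is an a.s.\ finite variable $\Xi$ such that
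\[
\sum_ms_m|\delta_k(S_m)|^2\leq\Xi\log(k+1)\qquad\text{for all }k\geq1 .
\]
Let $F(y)=e^{2\pi\mathrm iy}f(y)$. By Parseval's identity and (b),
\[
\int_{-1/2}^{1/2}\sum_{m:S_m\neq\emptyset}s_m\Bigl|\frac1{s_m}\sum_{i\in S_m}F(X_i-\theta)-f_1\Bigr|^2d\theta\leq\Xi\sum_{k\neq0}f_{|k-1|}^2\log(|k|+1)<\infty\quad\text{a.s.}
\]
By Fubini's theorem, the integrand is a.s.\ finite for almost every $\theta$. The errors are independent of $S_m$, so for such $\theta$,
\[
\frac1{s_m}\sum_{i\in S_m}e^{2\pi\mathrm iX_i}Y_i=f_1e^{2\pi\mathrm i\theta}+O_\dP(2^{-m}).
\]
Let $2\pi\widetilde\theta_n$ be the argument of the left-hand side, computed for the last block completed at time $n$. This proves (a).

\smallskip
\noindent\textit{Step 2: a hidden frequency imitates a shift.}
Suppose that (b) fails. As in \cite{RB} and \cite{RR}, we use correlated perturbations at a sparse sequence of scales. The new constraint is that $f$ and $g$ must not depend on $\theta$.

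Along some sequence $N\to\infty$ we have $\omega_{3N}/\log N\to0$. Put $n=\lceil(\omega_{3N}\log N)^{1/2}\rceil$. Along this sequence,
\begin{equation}\label{Nn}
n\to\infty,\qquad\omega_{3N}/n\to0,\qquad4^n/N\to0 .
\end{equation}
Let $u$ be an even trigonometric polynomial, and let $p$ be a positive trigonometric polynomial with integral $1$. Fix $0<b<1$ and $B>0$. Let $\ell$, $\eta$ and $\theta$ be independent and uniform on $\{N+1,\dots,2N\}$, $[0,1)$ and $(-1/4,1/4)$ respectively. Define
\begin{equation}\label{pert}
f(y)=u(y)+\frac B{\sqrt n}u'(y)\sin(2\pi\ell y),\qquad g(x)=p(x)\bigl(1+b\sin(2\pi(\ell x-\eta))\bigr).
\end{equation}
The function $f$ is even, and $g$ is a density for large $N$. The variable $\zeta=\ell\theta-\eta$ modulo $1$ is uniform and independent of $(\ell,\theta)$. Put $\varrho=(b/2)\cos(2\pi\zeta)$. We claim that, for any estimators and any $m$,
\begin{equation}\label{onestep}
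\limsup\dP\bigl(\sqrt n|\widetilde\theta_n-\theta|\leq m\bigr)\leq2\sup_{x\in\dR}\dP(|B\varrho-x|\leq m).
\end{equation}

Fix $(\theta,\zeta)$ and write $y=x-\theta$. The law $\overline P$ of the $n$ observations is then a mixture over $\ell$. Let $P^*$ be their law when the density is $p$ and the regression function is $u(y)+B\varrho u'(y)/\sqrt n$. Put
\[
v_\ell=1+b\sin(2\pi(\ell y+\zeta)),\qquad d_\ell=\sin(2\pi\ell y)-\varrho .
\]
With $\ell'$ an independent copy of $\ell$, a Gaussian integration gives
\[
1+\chi^2(\overline P,P^*)=\dE[H^n],\qquad H=\int p\,v_\ell v_{\ell'}\exp\Bigl(\frac{B^2}nu'(y)^2d_\ell d_{\ell'}\Bigr)dx .
\]
By the choice of $\varrho$, the product $v_\ell d_\ell$ has no constant term. It contains only the frequencies $\pm\ell$ and $\pm2\ell$. Let $D=\deg p+2\deg u$. If $N$, $|\ell-\ell'|$, $|2\ell-\ell'|$ and $|\ell-2\ell'|$ all exceed $D$, then
\[
\int p\,v_\ell v_{\ell'}\,dx=1,\qquad\int p\,u'(y)^2\,v_\ell d_\ell\,v_{\ell'}d_{\ell'}\,dx=0,
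\]
and so $H=1+O(n^{-2})$. The other pairs $(\ell,\ell')$ have probability $O(1/N)$, and we always have $H\leq4e^{C/n}$. By \eqref{Nn}, $\chi^2(\overline P,P^*)\to0$ uniformly in $(\theta,\zeta)$.

Let $P_t$ be the law of the $n$ observations with density $p$, shape $u$ and shift $t$. For $t=\theta-B\varrho/\sqrt n$, the regression functions under $P_t$ and $P^*$ differ by $O(1/n)$, so their Kullback--Leibler divergence is $O(1/n)$. Hence $\overline P$ and $P_t$ are within $o(1)$ in total variation, uniformly in $(\theta,\zeta)$. Changing the variable $\theta$ into $t$, we find that the probability in \eqref{onestep} is at most
\[
o(1)+2\int_{-1/2}^{1/2}\dE\Bigl[P_t\bigl(|\sqrt n(\widetilde\theta_n-t)-B\varrho|\leq m\bigr)\Bigr]dt,
\]
where the expectation is over $\varrho$. Integrating first over $\varrho$ proves \eqref{onestep}.

\smallskip
\noindent\textit{Step 3: iteration.}
Start from $f^{(0)}(y)=\cos(2\pi y)$, $g^{(0)}=1$ and $n_0=1$. At stage $m\geq1$, define $(f^{(m)},g^{(m)})$ by \eqref{pert}, with $(u,p)=(f^{(m-1)},g^{(m-1)})$, with $b=2^{-m-2}/n_{m-1}$ and with new independent variables $\ell$ and $\eta$.

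The law of $\varrho$ has no atom, so we can choose $B$ for which the right-hand side of \eqref{onestep} is at most $2^{-m}$. The degrees and the uniform norms of $u$ and $p$ have deterministic bounds. By \eqref{Nn}, \eqref{onestep} and Fatou's lemma, we can then choose $N$, and with it $n_m=n>n_{m-1}$, so large that the following three properties hold.
\begin{enumerate}
\item Under $(f^{(m)},g^{(m)})$, the probability that $\sqrt{n_m}|\widetilde\theta_{n_m}-\theta|\leq m$, averaged over $\theta$ and over all the random choices, is at most $2^{1-m}$.
\item The frequencies of $f^{(m)}-f^{(m-1)}$ have moduli in $[N/2,3N]$, and $N/2>\deg f^{(m-1)}$.
\item We have $\|f^{(m)}-f^{(m-1)}\|_\infty\leq2^{-m}/n_{m-1}$ and $\omega_{3N}\|f^{(m)}-f^{(m-1)}\|_2^2\leq2^{-m}$.
\end{enumerate}
The two sequences converge uniformly. Their limits are a continuous function $f\in\mathcal A_\omega$ with $f_1=1/2$, and a continuous density $g$ with $1/2\leq g\leq2$. For every $\theta$, the laws of $n_m$ observations under $(f,g)$ and under $(f^{(m)},g^{(m)})$ differ in total variation by at most
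\[
Cn_m\bigl(\|f-f^{(m)}\|_\infty+\|g-g^{(m)}\|_\infty\bigr)\leq C2^{-m}.
\]
Consequently, the expectation being over the random pair $(f,g)$,
\[
\dE\Bigl[\int_{-1/4}^{1/4}\sum_{m\geq1}\dP_{\theta,f,g}\bigl(\sqrt{n_m}|\widetilde\theta_{n_m}-\theta|\leq m\bigr)\,d\theta\Bigr]<\infty .
\]
Choose a realization of $(f,g)$ for which the integral is finite. For almost every $\theta$, the sequence $\sqrt{n_m}|\widetilde\theta_{n_m}-\theta|$ then tends to infinity in probability. This proves the last assertion of the theorem and shows that (a) implies (b). \qed

\end{document}
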